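# Learning Many Classes from Similar and Dissimilar Data with Instance-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from pairs of examples marked Similar (S) or Dissimilar (D). Dan, Bao and Sugiyama described two ways in which these marks go wrong, pairing corruption and labeling corruption. They handled both with the same methods for two classes and constant noise rates, and left instance-dependent rates open. We show that with $K$ classes and instance-dependent rates, the two models differ sharply in computational complexity.

We study classes that are zero sets: each class has an unknown linear function of known features that vanishes on it and lies in $[1,\Gamma]$ on the other classes. Conjunctive rules and separated subspaces are examples. Under labeling corruption, with $K\ge3$ and uniformly random wrong labels, we learn in polynomial time for arbitrary instance-dependent rates bounded away from chance. Under pairing corruption, for fixed accuracy and fixed base rates summing to less than one, we learn in polynomial time if the rates deviate from the base rates by at most a small constant times $K^{-3/2}/\Gamma$.

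The exponent $3/2$ is matched by a statistical query lower bound. With $\Gamma=o(\log K)$, flip probabilities of at most $K^{-3/2+o(1)}$ force superpolynomial cost even for 1% accuracy, although polynomially many pairs suffice with unlimited computation.

## 1 Introduction

It is often easier to ask whether two examples belong together than to ask for the class of either one. The question is less intrusive, and the annotator need not know the list of classes. For binary classification, Bao et al. [2018] and Shimada et al. [2019] turned such answers into unbiased risk estimators. Bao et al. [2022] showed that the decision boundary can be recovered even when the classes are balanced. Multi-class training objectives were proposed by Hsu et al. [2019] and Wu et al. [2021], and Ritchie et al. [2020] proved consistency for identifiable mixtures observed in pairs. These multi-class methods optimize non-convex objectives and have no polynomial bound on running time.

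Dan et al. [2020] added noise to the binary problem. In *pairing corruption* the comparison itself is flipped. In *labeling corruption* the two labels are corrupted first and then compared correctly. With constant rates the two models lead to formulas of the same shape, and the same algorithms apply to both. Their paper closes by asking about instance-dependent noise [Menon et al., 2016], in which some examples or pairs are harder to judge than others.

With ordinary labels, bounded instance-dependent noise is known to raise computational difficulties. Halfspaces can be learned efficiently with error close to the noise bound [Diakonikolas et al., 2019], but optimal error is hard for statistical query (SQ) learners [Diakonikolas and Kane, 2022]. With three or more labels, even constant rates are hard for certain singular noise matrices [Diakonikolas et al., 2025]. These results do not say how much instance dependence an efficient learner can tolerate when it sees only pairs.

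In this paper we answer that question for classes described by zero sets with range $\Gamma$ (Assumption 1). The marginal distribution is otherwise arbitrary, the class priors are arbitrary, and each instance occurs in just one pair. Our contributions are the following.

- **An algorithm for pairing corruption** (Theorem 1). It reaches error $\epsilon$ in polynomial time under an unknown instance-independent channel with gap $\lambda$, plus any instance-dependent perturbation of root-mean-square size at most $10^{-5}\lambda^2\epsilon\,\Gamma^{-1}K^{-3/2}$.
- **An algorithm for labeling corruption** (Theorem 2). For $K\ge3$ and uniformly random wrong labels, it reaches any accuracy in polynomial time. The flip probability may be any function of the instance that stays away from chance level.
- **A matching SQ lower bound** (Theorem 3 and Corollary 1). For short conjunctions, pairing corruption at rate $K^{-3/2+o(1)}$ prevents any constant accuracy at polynomial cost. For hyperplanes with $\Gamma\le K^{\delta}$, rate $K^{-3/2+\delta}$ forces cost $\exp(K^{\delta/8})$.

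The algorithms repeatedly multiply the current representation by the features and compress the result to $K$ dimensions. Recursions of this kind were used for moment tensors by Liu and Li [2022] and Diakonikolas and Kane [2024]. Our compression step is a canonical correlation analysis, related to spectral contrastive learning [HaoChen et al., 2021]. Our stopping condition is a form of low-degree multicalibration [Hébert-Johnson et al., 2018; Gopalan et al., 2022]. A related line of work learns mixed linear regressions from groups of examples with a common class. For instance, Kong et al. [2020] use groups of size about $\sqrt K$.

The lower bound combines moment matching [Diakonikolas et al., 2017] with a polynomial inequality in the style of Nisan and Szegedy [1994]. Its additional ingredient is to cancel the signal of each class by a very small amount of noise spread over pairs from the other classes.

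## 2 Problem Setup

Let $X\sim\mu$ be an instance and $c(X)\in[K]$ its class. A training example is $(X,X',Q)$, where $X,X'$ are independent draws from $\mu$, $Q=1$ means Similar and $Q=0$ means Dissimilar. Pairs cannot reveal the names of the classes, so the error of a classifier $h$ is
$$\mathrm{err}(h)=\min_{\varsigma}P\big(\varsigma(h(X))\ne c(X)\big),$$
where $\varsigma$ ranges over the permutations of $[K]$. Its accuracy is $1-\mathrm{err}(h)$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms, and $\|f\|_\mu^2=E\|f(X)\|^2$. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$, and $\mathbf 1$ is the all-ones vector. Running times count real arithmetic operations, eigendecompositions and feature evaluations.

**Assumption 1 (zero-set classes):** There is a known feature map $\psi$ into $\mathbb R^D$ with $\|\psi\|\le1$. For each class $j$ there is an unknown function $\ell_j=\langle\theta_j,\psi\rangle$, with $\|\theta_j\|\le B$, such that almost surely
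$$\ell_j(X)=0\ \text{ if } c(X)=j,\qquad 1\le \ell_j(X)\le\Gamma\ \text{ if } c(X)\ne j .$$
The constant $1$ also has the form $\langle\theta_0,\psi\rangle$ with $\|\theta_0\|\le B$.

For example, suppose the classes are given by mutually exclusive rules, each a conjunction of at most $\Gamma$ tests from a known list. Then $\ell_j$ counts the tests of rule $j$ that fail. Or suppose each class lies on an affine subspace, and the other classes lie at distance between $r$ and $r\sqrt\Gamma$ from it. Then $\ell_j$ is the squared distance divided by $r^2$, and $\psi$ is quadratic. In all cases $c=\arg\min_j\ell_j$ is a linear classifier in $\psi$.

### 2.1 Noise Model 1: Pairing Corruption

In this model
$$P(Q=1\mid x,x')=M_{c(x)c(x')}+\Delta(x,x'). \tag{1}$$
The matrix $M\in[0,1]^{K\times K}$ is unknown and symmetric, with $M\succeq\lambda I$ for some $\lambda\in(0,1]$. The unknown function $\Delta$ is the instance-dependent part, and we write $\|\Delta\|_2^2=E\,\Delta(X,X')^2$.

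Constant flip rates $\rho_S$ and $\rho_D$ on similar and dissimilar pairs give
$$M=\rho_D\mathbf 1\mathbf 1^\top+(1-\rho_S-\rho_D)I,\qquad \lambda=1-\rho_S-\rho_D .$$
If the actual rates differ from these constants by at most $\rho$, then $\|\Delta\|_2\le\rho$. Instance-independent labeling corruption with an invertible transition matrix $T$ also fits (1), with $M=TT^\top$.

### 2.2 Noise Model 2: Labeling Corruption

Each instance $x$ independently has its label replaced, with probability $\eta(x)$, by a uniformly random different label. Then $Q$ records whether the two resulting labels agree. The function $\eta$ is unknown and arbitrary, subject to
$$\eta(x)\le(1-1/K)(1-\beta_0)$$
for some $\beta_0>0$. At $\eta=1-1/K$ the noisy label would be independent of the class.

Put $\beta(x)=1-K\eta(x)/(K-1)\in[\beta_0,1]$ and $v_j=e_j-\mathbf 1/K$. The noisy label of $x$ has distribution $\mathbf 1/K+\beta(x)v_{c(x)}$, so
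$$P(Q=1\mid x,x')=\frac1K+\big\langle\beta(x)v_{c(x)},\ \beta(x')v_{c(x')}\big\rangle. \tag{2}$$

## 3 Iterated Regression Approach

Both (1) and (2) have the form
$$E[Q\mid x,x']=q+\langle z(x),z(x')\rangle+\Delta(x,x'),\qquad z(x)\in\mathbb R^K,\quad\|z(x)\|\le1, \tag{3}$$
with a known constant $q\in[0,1]$. The vector $z$ is never observed. Pairs nevertheless allow us to regress it on any features, up to a rotation.

A *representation* is a function $a$ from instances to the unit ball of $\mathbb R^K$. Fix an efficiently computable rule that turns $a(x)$ and $x$ into a feature vector $\Phi_a(x)$ of fixed dimension and norm at most one. Given $\gamma\in(0,1]$ and $R\ge1$, set
$$\omega=\frac{\gamma}{12R^2},\qquad \zeta=\frac{\gamma}{72\sqrt K}.$$
Start from $a_0=0$. In round $i=0,1,\dots$, write $\Phi=\Phi_{a_i}$ and use fresh data for each estimate.

1. Estimate $\Sigma=E[\Phi\Phi^\top]$ by a symmetric $\hat\Sigma$, to within $\omega$ in operator norm. Put $H=\hat\Sigma+2\omega I$ and $F=H^{-1/2}\Phi$.
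2. Estimate $E[(Q-q)F(X)F(X')^\top]$ to within $\zeta$ in Frobenius norm.
3. Find the positive semidefinite matrix of rank at most $K$ nearest to this estimate in Frobenius norm. Write it as $\hat C^\top\hat C$, where $\hat C$ has $K$ rows, and put $V_i=\|\hat C\|_F^2$.
4. If $i\ge1$ and $V_i\le V_{i-1}+\gamma/4$, return $a_i$. Otherwise let $a_{i+1}(x)$ be the projection of $\hat CF(x)$ onto the unit ball.

Step 3 keeps up to $K$ of the largest positive eigenvalues of the symmetrized estimate.

**Lemma 1:** Suppose (3) holds with $\|\Delta\|_2\le\zeta$. With probability at least $1-\delta$, the procedure takes time and pairs polynomial in $K,\dim\Phi,R,1/\gamma,\log(1/\delta)$, and returns $a$ with the following property. For some orthogonal matrix $O$,
$$\|z-W\Phi_a\|_\mu^2>\|z-O^\top a\|_\mu^2-\gamma\qquad\text{for all }W\text{ with }\|W\|_F\le R. \tag{4}$$

*Proof.* Assume the estimates have the stated accuracy, and consider round $i$. We have $\Sigma+\omega I\preceq H\preceq\Sigma+3\omega I$, so $E[FF^\top]\preceq I$. Let $C_i=E[zF^\top]$. Then $\|C_i\|_F^2=E\langle z,C_iF\rangle\le\|C_i\|_F$, so $\|C_i\|_F\le1$.

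By (3), the expectation in Step 2 equals
$$C_i^\top C_i+E[\Delta(X,X')F(X)F(X')^\top].$$
For any matrix $A$, independence gives $E(F(X)^\top AF(X'))^2\le\|A\|_F^2$. By Cauchy–Schwarz, the second term therefore has Frobenius norm at most $\|\Delta\|_2\le\zeta$.

Write $A_0=C_i^\top C_i$ and $A_1=\hat C^\top\hat C$. The estimate is within $2\zeta$ of $A_0$, and $A_0$ is a candidate in Step 3. Hence $\|A_1-A_0\|_F\le4\zeta$. The difference has rank at most $2K$, so
$$\|A_1-A_0\|_*\le4\sqrt{2K}\,\zeta\le\frac{\gamma}{12},\qquad\text{and thus}\qquad \big|V_i-\|C_i\|_F^2\big|\le\frac\gamma{12}. \tag{5}$$

Polar decomposition gives $\|\hat CC_i^\top\|_*=\|A_1^{1/2}A_0^{1/2}\|_*\ge\mathrm{tr}(A_1^{1/2}A_0^{1/2})$. Therefore
$$\min_{O}\|\hat C-OC_i\|_F^2=\mathrm{tr}A_0+\mathrm{tr}A_1-2\|\hat CC_i^\top\|_*\le\|A_1^{1/2}-A_0^{1/2}\|_F^2\le\|A_1-A_0\|_* .$$
The last step is the inequality of Powers and Størmer [1970], which holds for all positive semidefinite matrices. Let $O_i$ attain the minimum. Projection onto the unit ball does not increase the distance to $O_iz$, so
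$$\|O_iz-a_{i+1}\|_\mu^2\le\|z\|_\mu^2-2\langle O_iC_i,\hat C\rangle+\|\hat C\|_F^2\le\|z\|_\mu^2-\|C_i\|_F^2+\frac\gamma{12}. \tag{6}$$
In the other direction, every $W$ satisfies
$$\|z-W\Phi\|_\mu^2+3\omega\|W\|_F^2\ge\|z\|_\mu^2-2\langle C_i,WH^{1/2}\rangle+\|WH^{1/2}\|_F^2\ge\|z\|_\mu^2-\|C_i\|_F^2. \tag{7}$$

If the procedure stops in round $i$, then (5) gives $\|C_i\|_F^2\le\|C_{i-1}\|_F^2+\gamma/4+\gamma/6$. Combine this with (7) for round $i$ and (6) for round $i-1$. For $\|W\|_F\le R$, the total loss is at most
$$3\omega R^2+\frac\gamma4+\frac\gamma6+\frac\gamma{12}=\frac{3\gamma}4 .$$
This proves (4) with $O=O_{i-1}$.

Since $0\le V_i\le2$, there are $O(1/\gamma)$ rounds. Since $\|F\|\le\omega^{-1/2}$, Hoeffding's inequality and a union bound give all the estimates from polynomially many pairs. Evaluating $a_i$ takes one pass through the earlier rounds. ∎

The next lemma turns a clustered representation into a classifier. It is the greedy argument of Balcan et al. [2013], adapted to a distribution.

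**Lemma 2:** Let $w$ be an efficiently computable map into a Euclidean space, and let $r>0$ be known. Suppose there are unknown points $w_1,\dots,w_K$, at mutual distances greater than $6r$, such that
$$P(\|w(X)-w_{c(X)}\|>r)\le\epsilon/4 .$$
Then unlabeled data yield a classifier with error at most $\epsilon$, with probability at least $1-\delta$ and in polynomial time.

*Proof.* Let $\mathcal G_j=\{x:c(x)=j,\ \|w(x)-w_j\|\le r\}$, and call the points outside $\bigcup_j\mathcal G_j$ bad. Put $\xi=\epsilon/(8K)$. Draw $O(\xi^{-1}\log(K/\delta))$ candidate centers $w(X)$. With high probability, every $\mathcal G_j$ of mass at least $\xi$ supplies one.

For $i=1,\dots,K$, each candidate $u$ defines the set of not yet assigned $x$ with $\|w(x)-u\|\le2r$. Using fresh samples, choose $\mathcal C_i$ among these sets with mass within $\xi$ of the largest, and give it label $i$. Label leftover points arbitrarily.

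By the triangle inequality, each $\mathcal C_i$ meets at most one $\mathcal G_j$. Match $i$ to $j$ if $\mathcal C_i$ is the first cluster to meet $\mathcal G_j$, and call such a match primary. Match the remaining clusters and classes arbitrarily. In every matched pair, $\mathcal G_j$ was untouched before step $i$, so $\mu(\mathcal C_i)\ge\mu(\mathcal G_j)-\xi$.

In a primary match, $\mu(\mathcal G_j\setminus\mathcal C_i)$ is therefore at most $\xi$ plus the bad mass in $\mathcal C_i$. In any other match it is at most $\xi+\mu(\mathcal C_i)$. The clusters in these other matches contain only bad points and points lost by primary matches. The total good mass lost is thus at most $2(\epsilon/4)+2K\xi$. Adding the bad mass gives at most $\epsilon$. ∎

## 4 Learning under the Two Noise Models

Property (4) says that no correction built from $\Phi_a$ improves $a$ by much. For each noise model we exhibit a correction that does improve $a$ unless the classes are already separated. These corrections involve the unknown $\ell_j$, but they are used only in the analysis.

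**Theorem 1 (pairing corruption):** Suppose Assumption 1 and (1) hold, and
$$\|\Delta\|_2\le10^{-5}\,\frac{\lambda^2\epsilon}{\Gamma K^{3/2}} .$$
Then a classifier with error at most $\epsilon$ can be learned with probability at least $1-\delta$, using time and pairs polynomial in $K,D,B,\Gamma,1/\lambda,1/\epsilon,\log(1/\delta)$.

*Proof.* Let $y=e_{c(X)}$ and $z=M^{1/2}y$, so that (3) holds with $q=0$. Run the procedure with
$$\Phi_a=\frac{(1,a)\otimes\psi}{\sqrt2},\qquad \alpha^2=\frac{\lambda\epsilon}{900K\Gamma},\qquad\gamma=\lambda\alpha^2,\qquad R=5KB.$$
The hypothesis gives $\|\Delta\|_2\le\gamma/(72\sqrt K)$, so Lemma 1 applies. Put $p=M^{-1/2}O^\top a$, and consider two vector-valued tests:
$$\phi^{(1)}=(\mathbf 1^\top p-1)\mathbf 1,\qquad \phi^{(2)}=(p_j\ell_j)_{j\in[K]} .$$
We claim that neither test satisfies both
$$\|\phi\|_\mu\ge\alpha\qquad\text{and}\qquad E\langle p-y,\phi\rangle\ge\alpha\|\phi\|_\mu. \tag{8}$$

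Suppose one does, and put $b=O^\top a-\lambda\alpha M^{-1/2}\phi/\|\phi\|_\mu$. Since $z-O^\top a=M^{1/2}(y-p)$,
$$\|z-b\|_\mu^2\le\|z-O^\top a\|_\mu^2-2\lambda\alpha^2+\lambda\alpha^2=\|z-O^\top a\|_\mu^2-\gamma .$$
A product $\langle u,(1,a)\rangle\langle\theta,\psi\rangle$ is linear in $\Phi_a$, with coefficient norm $\sqrt2\|u\|\|\theta\|$. Hence $O^\top a$ has a coefficient matrix of Frobenius norm at most $\sqrt{2K}B$. Each test has one of norm at most $2\sqrt2KB/\sqrt\lambda$. The matrix multiplying $\phi$ in $b$ has operator norm at most $\sqrt\lambda$. So $b=W\Phi_a$ with $\|W\|_F\le R$, which contradicts (4) and proves the claim.

For the first test,
$$E\langle p-y,\phi^{(1)}\rangle=\|\mathbf 1^\top p-1\|_\mu^2,\qquad\|\phi^{(1)}\|_\mu=\sqrt K\,\|\mathbf 1^\top p-1\|_\mu .$$
The failure of (8) gives $\|\mathbf 1^\top p-1\|_\mu\le\sqrt K\alpha$.

For the second test, let $p^{\mathrm{off}}$ be $p$ with coordinate $c(X)$ set to zero, and let $N=E\sum_jp_j^2\ell_j$. Assumption 1 gives $\langle y,\phi^{(2)}\rangle=0$, and therefore
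$$E\langle p-y,\phi^{(2)}\rangle=N,\qquad \|p^{\mathrm{off}}\|_\mu^2\le N\le\|\phi^{(2)}\|_\mu^2\le\Gamma N .$$
The failure of (8) gives $\|p^{\mathrm{off}}\|_\mu\le\sqrt\Gamma\alpha$.

The columns of $M^{1/2}$ have norm at most one, so pointwise
$$\|a-Oz\|\le\|p-y\|_1\le|\mathbf 1^\top p-1|+2\sqrt K\,\|p^{\mathrm{off}}\| .$$
It follows that
$$\|a-Oz\|_\mu^2\le9K\Gamma\alpha^2=\lambda\epsilon/100. \tag{9}$$
The points $OM^{1/2}e_j$ are at mutual distances at least $\sqrt{2\lambda}$. By (9) and Markov's inequality, Lemma 2 applies with $w=a$ and $r=\sqrt\lambda/5$. ∎

**Remark 1:** The exponent can be read off the proof. An unfinished round gains at least order $1/K$ in the sum of $K$ eigenvalues. A perturbation of size $\|\Delta\|_2$ can change that sum by order $\sqrt K\|\Delta\|_2$.

Labeling corruption needs a different argument. The function $\beta(x)$ in (2) is arbitrary, so $z$ itself may be unlearnable. We learn only the line that it spans.

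**Theorem 2 (labeling corruption):** Suppose Assumption 1 and (2) hold, with $K\ge3$ and $\beta(x)\ge\beta_0$. Then a classifier with error at most $\epsilon$ can be learned with probability at least $1-\delta$, using time and pairs polynomial in $K,D,B,\Gamma,1/\beta_0,1/\epsilon,\log(1/\delta)$.

*Proof.* Here (3) holds with $q=1/K$, $z=\beta v_c$ and $\Delta=0$. Put
$$s=\frac{\beta_0}{3\Gamma\sqrt K},\qquad g=\frac{\epsilon s^2}{600},\qquad\Lambda=2\Gamma^2\sqrt K,$$
and let $\iota(x)$ be the indicator of $\|a(x)\|\le s$. Run the procedure with
$$\Phi_a=\frac{(a,\iota)\otimes\psi\otimes\psi}{\sqrt2},\qquad\gamma=\frac{g^2}{\Lambda^2},\qquad R=8\sqrt KB^2 .$$
Let $p=O^\top a$, and let $p^\perp$ be its component orthogonal to $v_{c(x)}$.

For each $x$, define a symmetric matrix $L$ by
$$u^\top Lu=\frac1{2K}\sum_{j,k}\ell_j\ell_k(u_j-u_k)^2+\frac1K(\mathbf 1^\top u)^2 .$$
Since $\ell_c=0$, the first term has both $e_c$ and $\mathbf 1$ in its kernel. For $u$ orthogonal to these two vectors, it is at least
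$$\frac1{2K}\sum_{j,k\ne c}(u_j-u_k)^2=\frac{K-1}K\|u\|^2 .$$
The second term is the squared norm of the projection onto $\mathbf 1$. Consequently
$$Lz=0,\qquad p^\top Lp\ge\tfrac23\|p^\perp\|^2,\qquad 0\preceq L\preceq\Gamma^2I .$$

Write $\ell=(\ell_j)_j$. Wherever $\iota=1$,
$$\langle p-z,\ell\rangle=\langle p,\ell\rangle+\frac\beta K\sum_j\ell_j\ge-s\Gamma\sqrt K+\frac23\beta_0=\frac{\beta_0}3 .$$
Thus the test $\phi=Lp+\iota\ell$ satisfies, pointwise,
$$\|\phi\|\le\Lambda,\qquad\langle p-z,\phi\rangle\ge\tfrac23\|p^\perp\|^2+\tfrac13\beta_0\,\iota. \tag{10}$$

Call $x$ unresolved if $\iota=1$ or $\|p^\perp\|>s/10$. At such points the lower bound in (10) is at least $s^2/150$, and elsewhere it is nonnegative. If the unresolved points had mass above $\epsilon/4$, we would have $E\langle p-z,\phi\rangle\ge g$. Then $b=p-(g/\Lambda^2)\phi$ would satisfy
$$\|z-b\|_\mu^2\le\|z-p\|_\mu^2-\gamma .$$
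Now $(Lp)_j=\frac1K\sum_k\ell_j\ell_k(p_j-p_k)+\frac1K\sum_kp_k$. So each coordinate of $b$ is linear in $\Phi_a$, with coefficient norm at most $5\sqrt2B^2$. This contradicts (4), and the unresolved points have mass at most $\epsilon/4$.

At every other point, the sine of the angle between $a$ and the line through $Ov_c$ is at most $1/10$. Let $w(x)$ be the orthogonal projector onto the span of $a(x)$, and let $w_j$ be the projector onto the span of $Ov_j$. At resolved points $\|w(x)-w_{c(x)}\|_F\le\sqrt2/10$. For $j\ne k$,
$$\|w_j-w_k\|_F^2=2\big(1-(K-1)^{-2}\big)\ge3/2 .$$
Lemma 2 applies with $r=0.15$. ∎

## 5 Hardness of Pairing Corruption

An SQ learner [Kearns, 1998] adaptively submits functions $\varphi(x,x',Q)$ with values in $[-1,1]$. An oracle answers each with a number within a tolerance $\tau$ of $E\varphi$. Computation between queries is unrestricted. We measure the cost of $N$ queries by $N/\tau$.

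We need two lemmas on the Boolean cube. Write $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$, and write $E_U$ for expectation under the uniform distribution.

**Lemma 3:** Let $t=4k^2$. There is a signed measure $\sigma$ on the odd-weight vectors of $\{0,1\}^t$ such that $\sum_v|\sigma(v)|\le2$ and $\sum_v\sigma(v)\chi_A(v)=1$ whenever $|A|\le k$.

*Proof.* Let $P$ be a polynomial of degree at most $k$ with $|P|\le1$ on the odd-weight vectors. Averaging $P$ over each weight gives a univariate polynomial $\bar P$ of degree at most $k$. It satisfies $\bar P(0)=P(0)$, and $|\bar P|\le1$ at $1,3,\dots,t-1$.

Let $h=\max_{[0,t]}|\bar P|$. Markov's inequality for polynomials gives $|\bar P'|\le2k^2h/t=h/2$ on $[0,t]$. Every point of $[0,t]$ is within distance one of $\{1,3,\dots,t-1\}$, so $h\le1+h/2$. Hence $|P(0)|\le2$.

Evaluation at $0$ is therefore a functional of norm at most $2$ on the restrictions of these polynomials to the odd-weight vectors. A Hahn–Banach extension gives $\sigma$. ∎

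**Lemma 4:** Let $S$ be a uniformly random $t$-subset of $[n]$. Let $H_S(x,x')$ depend only on the coordinates of $x,x'\in\{0,1\}^n$ that lie in $S$, with $|H_S|\le h$. Suppose its Fourier coefficient at $\chi_A(x)\chi_{A'}(x')$ vanishes whenever $|A\cup A'|\le k$, where $k\ge0$. Then every fixed $f$ with $|f|\le1$ satisfies
$$E_S\big|E_U[fH_S]\big|\le h\,(t/n)^{(k+1)/2}.$$

*Proof.* By Parseval and Cauchy–Schwarz, $(E_U[fH_S])^2\le h^2\sum\hat f(A,A')^2$, where the sum is over $A\cup A'\subseteq S$ with $|A\cup A'|>k$. A given such term is included with probability at most $(t/n)^{k+1}$, and all the squared coefficients sum to at most one. ∎

**Theorem 3:** Let $k\ge1$ and $G\ge4$ be integers, and let $t=4k^2$. Choose one of two cases:

- conjunctions, with $K=2^{t-1}G$ and $\Gamma=t$;
- hyperplanes, with $K=tG/2$ and $\Gamma=t^2$.

Suppose $\rho:=48\sqrt{k\ln K}\,G^{-3/2}\le1$. There is a family of $K$-class problems satisfying Assumption 1 with $B,D=\mathrm{poly}(K)$, in which every comparison is flipped with probability at most $\rho$, that has the following property. For every SQ learner making $N$ queries of tolerance $\tau$, there are a problem in the family and a valid oracle for which its expected accuracy is at most
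$$\frac2G+\frac{10N}{\tau K^{k}} .$$

*Proof.* **The classes.** Let $n=16tK^6$. An instance consists of $G$ blocks of $n$ bits. Each block $g$ has a secret $t$-subset $S_g$, and these subsets are drawn independently and uniformly. Let $x[g]\in\{0,1\}^t$ list the bits of block $g$ that lie in $S_g$.

To draw $X$, choose $J$ uniformly from $[G]$. Then draw the blocks independently and uniformly, subject to $X[J]$ having odd weight and every other $X[g]$ having even weight.

In the conjunction case, the class is $(J,X[J])$, and $\ell_{g,v}(x)$ is the Hamming distance from $x[g]$ to $v$. In the hyperplane case, the class is $(J,|X[J]|)$, and $\ell_{g,w}(x)=(|x[g]|-w)^2$ for odd $w$. Assumption 1 holds with normalized affine features in the first case and normalized quadratic features in the second. Every class has prior at most $1/G$.

**The noise.** For $u,u'\in\{0,1\}^t$, let $\kappa(u,u')$ indicate that both have odd weight and that they define the same class within a block. With $\sigma$ from Lemma 3, put
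$$b(u,u')=\sum_{v,v'}\sigma(v)\sigma(v')\,\kappa(u\oplus v,\ u'\oplus v').$$
Then $|b|\le4$, and $b$ vanishes unless both arguments have even weight. Moreover, $b$ and $\kappa$ have the same Fourier coefficients for $|A|,|A'|\le k$. In particular they have the same uniform mean $\bar\kappa\in[0,1/4]$.

Write $\kappa_g$ and $b_g$ for these functions evaluated at $(x[g],x'[g])$. The true similarity indicator is $\sum_g\kappa_g$. Define
$$Z=\frac1{(G-1)^2}\sum_g(b_g-4\bar\kappa).$$
Let $\tilde Z$ be $Z$ clipped to $[-\rho/2,\rho/2]$, and set
$$P(Q=1\mid x,x')=\frac\rho2+(1-\rho)\Big(\sum_g\kappa_g-\tilde Z\Big). \tag{11}$$
This lies in $[0,\rho]$ on dissimilar pairs and in $[1-\rho,1]$ on similar pairs, as required.

Clipping is rare. Condition on the indices $J,J'$ of the two instances. For $g\notin\{J,J'\}$, the variables $b_g$ are independent, lie in $[-4,4]$ and have mean $4\bar\kappa$. The remaining $b_g$ are zero. Put $u_0=6\sqrt{k\ln K}$. By Hoeffding's inequality, except with probability $2e^{-u_0^2/32}\le2K^{-k}$,
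$$|Z|\le\frac{2+u_0\sqrt G}{(G-1)^2}\le4u_0G^{-3/2}=\frac\rho2 .$$
Also $|Z|\le5G/(G-1)^2\le20/9$ always. Therefore
$$E|Z-\tilde Z|\le4.5\,K^{-k}. \tag{12}$$

Without clipping, the right side of (11) equals
$$q_0+(1-\rho)\sum_g\Big(\kappa_g-\frac{b_g}{(G-1)^2}\Big),\qquad q_0=\frac\rho2+(1-\rho)\frac{4G\bar\kappa}{(G-1)^2}\in[0,1]. \tag{13}$$
Define the *null distribution* by taking $X,X'$ uniform and $Q$ an independent Bernoulli variable with mean $q_0$. It does not depend on the secrets.

**One query.** Let $\nu=(t/n)^{(k+1)/2}=(4K^3)^{-(k+1)}$. Below, the size of an error means its absolute value averaged over the secrets.

A pair of blocks with prescribed parities has density $(1\pm\chi_{S_g}(x))(1\pm\chi_{S_g}(x'))$ relative to uniform. This density minus one satisfies Lemma 4 with $h=3$. Replacing blocks one at a time, and integrating out the other blocks at each step, gives the following rule.

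> Suppose an integrand is bounded by $h_0$ and does not depend on the secrets of some set of blocks. Making those blocks uniform changes its expectation by at most $3h_0G\nu$.

Fix $f(x,x')$ with $|f|\le1$. The function $\kappa_g$ is nonzero only when $J=J'=g$, which has probability $G^{-2}$. Under that condition, block $g$ has density $4$ on the support of $\kappa_g$. Applying the rule to the other blocks,
$$E[f\kappa_g]=4G^{-2}\big(E_U[f\kappa_g]+\text{an error of size at most }3G\nu\big).$$
Similarly, $b_g$ is nonzero only when $g\notin\{J,J'\}$, which has probability $(G-1)^2/G^2$. Block $g$ then has density $4$ on the support of $b_g$, so
$$\frac{E[fb_g]}{(G-1)^2}=4G^{-2}\big(E_U[fb_g]+\text{an error of size at most }12G\nu\big).$$
The low-degree coefficients of $\kappa-b$ vanish, so Lemma 4 bounds the size of $E_U[f(\kappa_g-b_g)]$ by $5\nu$. Summing over $g$,
$$E_{\text{secrets}}\bigg|\sum_gE\Big[f\Big(\kappa_g-\frac{b_g}{(G-1)^2}\Big)\Big]\bigg|\le\frac4G(15G+5)\nu\le65\nu. \tag{14}$$

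Now fix a query $\varphi$, and let $\varphi_0,\varphi_1$ be its restrictions to $Q=0$ and $Q=1$. Expand $E\varphi$ using (13). Apply the replacement rule to $(1-q_0)\varphi_0+q_0\varphi_1$. Apply (12) and (14) to $\varphi_1-\varphi_0$, which is bounded by $2$. This yields
$$E_{\text{secrets}}\big|E\varphi-E_{\text{null}}\varphi\big|\le3G\nu+130\nu+9K^{-k}\le10K^{-k}. \tag{15}$$

**The whole learner.** Fix the learner's random bits. Let the oracle return the null expectation whenever that answer is valid, and the exact expectation otherwise. The run in which all answers are null has fixed queries and a fixed output $h$. By (15), Markov's inequality and a union bound, the actual run differs from it with probability at most $10NK^{-k}/\tau$.

It remains to bound the accuracy of this fixed $h$. Consider a class $j$ in block $g$, with prior $\pi_j$. Let $I_j(x)$ indicate that $x[g]$ has the pattern or weight defining $j$, so that $\pi_j=(2/G)E_UI_j$. For a label $i$, the replacement rule gives
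$$P(c=j,\ h=i)=\frac2G\,E_U\big[I_j\,1\{h=i\}\big]+\text{an error of size at most }6\nu .$$
Apply Lemma 4 with $k=0$ to $I_j-E_UI_j$. It follows that $P(c=j,h=i)$ differs from $\pi_jP_U(h=i)$ by an error of size at most
$$6\nu+(2/G)\sqrt{t/n}\le K^{-3}.$$
For any matching of labels to classes, the terms $\pi_jP_U(h=i)$ sum to at most $1/G$. All $K^2$ errors together have size at most $1/K\le1/G$. So the accuracy of $h$, averaged over the secrets, is at most $2/G$.

Averaging over the learner's random bits and then fixing a suitable choice of secrets completes the proof. ∎

**Corollary 1:** Each of the following holds along an infinite sequence of values of $K$, for problems satisfying Assumption 1 with $B,D=\mathrm{poly}(K)$.

1. For equally likely classes given by conjunctions of $o(\log K)$ literals, with flip probabilities at most $K^{-3/2+o(1)}$, expected accuracy 1% requires SQ cost $K^{\omega(1)}$.
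2. Fix $\delta\in(0,1)$. For classes on hyperplanes with $\Gamma\le K^\delta$, with flip probabilities at most $K^{-3/2+\delta}$, expected accuracy 1% requires SQ cost at least $\exp(K^{\delta/8})$.

*Proof.* Let $k\to\infty$ in Theorem 3. For the first statement take $G=2^{k^3}$, so that $K/G=K^{o(1)}$ and $t=o(\log K)$. For the second take $G=k^{\lceil4/\delta\rceil}$. Then $\rho\le136\,k^{7/2}\sqrt{\ln K}\,K^{-3/2}$, and for large $k$ we have $16k^4\le K^\delta$ and $k\ge K^{\delta/8}$. In both cases the required cost is $\Omega(K^k)$. ∎

**Remark 2:** The hard problems satisfy (1) with $M=I$ and $|\Delta|\le\rho$. For the classes in Corollary 1(1), Theorem 1 reaches 99% accuracy in polynomial time whenever the flip probabilities are at most $10^{-7}K^{-3/2}/\log K$. The two bounds thus agree up to a factor $K^{o(1)}$. By Theorem 2, the same classes remain efficiently learnable, for large $K$, when each label is flipped as in Section 2.2 with an instance-dependent probability as high as 99%.

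**Remark 3:** The procedure of Lemma 1 uses only statistical queries of inverse-polynomial tolerance. Lemma 2 also draws unlabeled cluster centers, but the lower bound already excludes the representation computed before that step. Indeed, in the setting of Corollary 1(1), suppose $a$ satisfies (9), and let $f=\langle a(X),a(X')\rangle$. Then
$$E[f\,1\{c(X)=c(X')\}]\ge0.81/K,\qquad Ef\le(K^{-1/2}+0.1)^2 .$$
For large $K$ this gives $\mathrm{Cov}(Q,f)\ge1/(2K)$. Three further queries would then refute the null distribution, which by (15) requires superpolynomial cost.

## 6 Prior, Noise Parameters and Sample Size

Neither algorithm estimates a class prior or a noise rate. Both use $K$ and upper bounds on $B$ and $\Gamma$. In addition, Theorem 1 uses a lower bound $\lambda$, and Theorem 2 uses a lower bound $\beta_0$. Balanced classes need no special treatment.

The following standard argument shows that the obstacle in Section 5 is computational.

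**Proposition 1:** Under Assumption 1, suppose each comparison is flipped with probability at most $1/2-\varrho$, where $\varrho>0$. With unlimited computation, $\mathrm{poly}(K,D,1/\varrho,1/\epsilon,\log(1/\delta))$ pairs suffice for error $\epsilon$ with probability at least $1-\delta$.

*Proof.* A classifier $h=\arg\min_j\langle\theta_j,\psi\rangle$ is determined by the signs of $K^2$ linear functions. The pair predictors $1\{h(x)=h(x')\}$ therefore have VC dimension $\mathrm{poly}(K,D)$. With the stated number of pairs, empirical risk minimization attains excess risk at most $2\varrho\epsilon^2/K^4$ for predicting $Q$.

This excess risk is at least $2\varrho$ times the probability of disagreeing with the true similarity. That probability is thus at most $\epsilon^2/K^4$. In the matrix with entries $P(h=i,c=j)$, no row or column can then contain two entries above $\epsilon/K^2$. The large entries form a partial matching, and the remaining entries sum to at most $\epsilon$. ∎

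## 7 Conclusion and Future Work

For zero-set classes, instance dependence separates the two noise models of S-D learning. With at least three classes, labeling corruption with uniformly random wrong labels can be handled in polynomial time at any rate bounded away from chance. Pairing corruption can be handled up to an instance-dependent part of order $K^{-3/2}/\Gamma$, for fixed accuracy and channel gap. Already for $\Gamma=o(\log K)$, SQ learners fail at $K^{-3/2+o(1)}$.

Three questions are not settled here. The first is whether the algorithms extend from zero sets to all linear classifiers with a margin. The second is how much labeling corruption can be tolerated when the choice of wrong label also depends on the instance. The third is whether the lower bound holds for all polynomial-time learners under a standard cryptographic assumption.
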